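# Paging with Bandit Access to Predictors at Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache of size $k$ is advised by $M$ predictors of next arrival times, but may query only one of them per request. Emek, Kutten and Shi showed that its regret against the offline optimum on $T$ requests can be kept to $O(\eta+k\sqrt M\,T^{2/3})$, where $\eta$ counts the errors of the best predictor. The exponent $2/3$ is optimal in closely related problems. We show that paging needs no polynomial dependence on $T$.

For every $\varepsilon\in(0,1]$, our algorithm has regret $(1+\varepsilon)\eta+O((k+M\ln T)\ln M/\varepsilon)$, and an additive term $\Omega((M+k\ln M)/\varepsilon)$ is necessary. The bounds match when $M\ln T=O(k)$, in which case one query per request is as good as full access, up to a constant factor in the additive term. When only errors in the order of the predictions are counted, the optimal regret is the number of such errors plus $kM$, up to logarithmic factors.

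**Keywords:** Paging, Learning-augmented algorithms, Bandits with delayed feedback

## 1 Introduction

A paging algorithm decides which page to evict when a request misses the cache. The optimal offline rule evicts the page whose next request is furthest away [4]. This suggests learning to predict next arrival times [15]. The value of a single imperfect predictor is by now well understood [16, 18, 17].

A system may have many predictors without knowing which one suits its workload. If all of them can be evaluated on every request, one can simulate a cache for each and combine these caches by multiplicative weights [5]. For predictors that announce whole request sequences in advance, regret $O(\eta+k\ln M)$ is known [8].

Evaluating every predictor is expensive, however. Emek, Kutten and Shi [9] therefore introduced *bandit access*, where the algorithm queries one predictor per request. They proved a regret bound of $O(\eta+k\sqrt M\,T^{2/3})$, which to our knowledge has not been improved.

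Later work studied bandit access for metrical task systems [2, 6], where the optimal regret exponent is $2/3$ [6]. The same exponent governs bandits with switching costs [7, 11]. Moving between two simulated caches can cost $k$ misses, so one might expect it to be optimal for paging too.

An alternative is to feed all answers into one cache and treat wrong answers as bandit losses. These losses arrive with delays that depend on the predictor. Bounds for delayed bandits [19, 13] grow with the delays, which here can be of order $T$.

Moreover, the cache favors some wrong answers over correct ones. Suppose we query uniformly among the predictors not yet refuted. During a long scan, one predictor falsely announces that every page will return before the useful ones. It answers only a small fraction of the queries, yet its pages fill the cache. The bad predictors can do this in turn, causing regret of order $kM$ even though one predictor is perfect.

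This leaves two questions:

> 1. *Must the regret under bandit access grow polynomially with the horizon?*
> 2. *What is its optimal dependence on the cache size, the number of predictors and the number of errors?*

### Contributions

We answer both questions, up to logarithmic factors, for each of the two error measures of [9].

**Bandit access has logarithmic regret.** Theorem 3.1 gives regret $(1+\varepsilon)\eta+O((k+M\min\{k,\ln T\})\ln M/\varepsilon)$. The algorithm uses importance-weighted multiplicative updates [3] and does not query predictors of small weight, as in [1]. The new ingredient is a deposit: a predictor must lock up part of its weight for each page that the cache keeps on its advice.

**Paging with rankings.** The bound of [9] also holds for a smaller measure $\tilde\eta$, which ignores errors that preserve the order of arrivals. For this measure, Theorem 4.1 gives regret $O(d\tilde\eta+dkT^{1/d}M\ln M)$ for every integer $d\ge1$.

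**The bounds are nearly tight.** Theorem 5.1 shows that the additive term in the first result must be $\Omega((M+k\ln M)/\varepsilon)$. Theorem 5.2 shows that regret $\Omega(kM)$ is unavoidable when $\tilde\eta=0$. Thus the cache size and the number of predictors add under one measure and multiply under the other.

**Outline.** Section 2 defines the model and identifies the errors that cause regret. Sections 3 and 4 give the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem Formulation

A cache holds $k\ge2$ of the pages $1,\dots,n$ and serves requests $\sigma_1,\dots,\sigma_T$, where $T\ge2$. On a miss, it loads the requested page and evicts another. Let $A_t$ be the first round after $t$ in which $\sigma_t$ is requested. As in [9], we append virtual requests $\sigma_{T+i}=i$, so the $A_t$ are finite and distinct.

Each of $M\ge2$ predictors has an integer prediction $a_t^j\in(t,T+n]$ of $A_t$. Requests and predictions are fixed in advance. In round $t$, the algorithm serves $\sigma_t$, then chooses a predictor $J_t$ and observes only $a_t\triangleq a_t^{J_t}$. It knows $k$, $M$ and $T$. Its regret $\mathcal R_T$ is its expected number of misses minus that of the offline optimum.

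The first error measure is
$$\eta\triangleq\min_j|\{t:a_t^j\ne A_t\}|.$$
Rounds $t$ and $s$ form an *inversion* of predictor $j$ if $A_t<A_s$ but $a_t^j\ge a_s^j$. Round $t$ is an *order error* of $j$ if $a_t^j\neq A_t$ and $t$ belongs to an inversion. The second measure, $\tilde\eta\le\eta$, is the least number of order errors of any predictor.

**Belady's rule on intervals.** Given end times $b_t>t$, call a set of rounds *$b$-feasible* if all its members have $b_t\le T$ and, for each $u$, at most $k-1$ of them satisfy $t<u<b_t$. The procedure $\mathtt{Keep}(b)$ maintains a set $S$ of rounds, initially empty. In round $u$ it acts as follows.

1. Remove every $t\in S$ with $b_t=u$. These rounds are *completed*.
2. If $|S|=k$, remove a round with the largest $b_t$. This round is *dropped*.
3. Serve $\sigma_u$, evicting if necessary a page outside $\{\sigma_t:t\in S\}$. Insert $u$ into $S$.

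The cache always contains $\sigma_t$ for every $t\in S$. The completed rounds form a largest $b$-feasible set (Claim A.1).

Let $\mathcal O$ be the set completed by $\mathtt{Keep}(A)$. It depends only on the requests, and whether $t\in\mathcal O$ can be decided in round $A_t$ (Claim A.1). For an execution of $\mathtt{Keep}(b)$, define the *early* and *late* errors
$$\mathcal E\triangleq\{t\text{ completed}:b_t<A_t\},\qquad \mathcal L\triangleq\{t\in\mathcal O:b_t>A_t\}.$$

**Lemma 2.1.** *$\mathtt{Keep}(b)$ has at most $k+|\mathcal E|+|\mathcal L|$ more misses than any other schedule, whatever the two initial caches.*

*Proof.* Any schedule has at most $k$ hits on first requests. Its other hits occur at the times $A_t$ for $t$ in an $A$-feasible set. It therefore has at most $k+|\mathcal O|$ hits.

The set $\mathcal O\setminus\mathcal L$ is $b$-feasible, so $\mathtt{Keep}(b)$ completes at least $|\mathcal O|-|\mathcal L|$ rounds. A completed round $t\notin\mathcal E$ is still in $S$ at the start of round $A_t\le b_t$, and so yields a hit. ∎

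## 3 Bandit access has logarithmic regret

Our algorithm, $\mathtt{Escrow}$, runs $\mathtt{Keep}(a)$ on the answers it receives. Set
$$B\triangleq\min\{k,\lceil4\ln T\rceil\},\qquad K\triangleq k+MB,$$
and fix a parameter $W\ge4K$.

Predictor $j$ has a *free balance* $f_j$, and it owns a *deposit* for every $t\in S$ with $J_t=j$. Its *wealth* $w_j$ is $f_j$ plus its deposits. The total wealth is $W$. Whenever an amount $x$ is confiscated, it is at once redistributed by adding $w_jx/(W-x)$ to each $f_j$, where $w_j$ is the wealth after the confiscation.

> **Algorithm 1: $\mathtt{Escrow}$.** Start with $f_j=W/M$ for all $j$. In round $u$, after seeing $\sigma_u$:
>
> 1. If some $t\in\mathcal O$ has $A_t=u<a_t$, *fine* predictor $J_t$. That is, confiscate a fraction $1/m_t$ of its free balance and of each of its deposits made in round $t$ or later.
> 2. Perform the removals of $\mathtt{Keep}(a)$ and serve $\sigma_u$. Confiscate the deposit of each completed round $t$ with $A_t>u$. Return the deposits of the other removed rounds to their owners' free balances.
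> 3. Draw $J_u=j$ with probability proportional to $z_j\triangleq\max\{0,\,2f_j-w_j-B\}$.
> 4. Record $m_u\leftarrow f_{J_u}$. Move one unit from $f_{J_u}$ into a deposit for round $u$, query $J_u$, and insert $u$ into $S$.

There are at most $k$ deposits, each of size at most one. Hence
$$\sum_jz_j\ge W-2k-MB\ge W-2K\ge W/2. \tag{1}$$
If $z_j>0$, then
$$f_j>B\ge2,\qquad w_j<2f_j,\qquad z_j\le f_j-1. \tag{2}$$
In particular, free balances stay positive and every confiscated amount is at most $W/2$.

**Theorem 3.1.** *On every input, $\mathtt{Escrow}$ satisfies*
$$\mathcal R_T\le\Big(1+\frac{28K}{W}\Big)\eta+(5+4\ln M)\,W.$$

*Proof.* We may assume $W\le T$, since $\mathcal R_T\le T$. Let $X$ be the total amount confiscated. We first bound $X$ in terms of $\eta$, and then bound $|\mathcal E|+|\mathcal L|$ in terms of $X$.

**Wealth of the best predictor.** Let $*$ be a predictor with $\eta$ errors. Let $v$ be $w_*$ minus its deposits for rounds with $a_t<A_t$. Initially $v=W/M$, and always $f_*\le v\le W$.

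Redistributing an amount $x$ multiplies $v$ by at least $W/(W-x)\ge e^{x/W}$. Only two operations decrease $v$: a deposit by $*$ in a round with $a_t<A_t$, and a fine on $*$ for a round with $a_t>A_t$. Each multiplies $v$ by at least $1-1/m_t$. Taking logarithms gives
$$\frac XW\le\ln M+\sum_{t:\,a_t^*\ne A_t}\frac{\mathbf 1\{J_t=*\}}{m_t-1}.$$
By (1) and (2), each summand has expectation at most $1/(W-2K)$. Since $K/W\le1/4$,
$$\mathbb E[X]\le W\ln M+\Big(1+\frac{4K}W\Big)\eta. \tag{3}$$

**Early errors.** Fix an execution, and call the deposits of rounds in $\mathcal E$ *lost*. Let $g_j$ be $w_j$ minus the lost deposits that $j$ currently holds. For $t\in\mathcal L$, let $\varphi_t$ be the decrease of $g_{J_t}$ caused by the fine for $t$.

Every lost deposit is eventually confiscated in full, through fines or in step 2. Thus $X=|\mathcal E|+\sum_{t\in\mathcal L}\varphi_t$, that is,
$$|\mathcal E|+|\mathcal L|=X+\sum_{t\in\mathcal L}(1-\varphi_t). \tag{4}$$
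The quantity $g_j$ jumps down by one when a lost deposit is made, and by $\varphi_t$ at a fine. It increases only through redistribution. The downward jumps of all the $g_j$ therefore have total length $X$.

**Late errors.** Fix $t\in\mathcal L$ and let $j=J_t$. Let $g$ be the value of $g_j$ just before the deposit of round $t$, and let $g'$ be its value just before the fine for $t$.

The part of $g_j$ exempt from this fine consists of deposits made before round $t$. It equalled $g-m_t$ in round $t$ and cannot have grown. Hence $\varphi_t\ge(g'-g+m_t)/m_t$, or
$$1-\varphi_t\le\frac{g-g'}{m_t}.$$

Every level $y\in(g',g)$ is crossed by a downward jump of $g_j$ in some round $u$ with $t<u<A_t$. By (2), $y<2m_t$ and $B<m_t$. Therefore
$$m_t\ge h(y)\triangleq\max\{B,\lfloor y/2\rfloor\}\ge\tfrac14\max\{B,y\}.$$
Define
$$Y_{u,j}(h)\triangleq\sum_{t\in\mathcal O:\ t<u<A_t}\frac{\mathbf 1\{J_t=j,\ m_t\ge h\}}{m_t}.$$
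Index the downward jumps by their round $u$, their predictor $j$ and the interval $I$ of levels that they cross. Summing over $t$ yields
$$\sum_{t\in\mathcal L}(1-\varphi_t)\le\sum_{(u,j,I)}\int_IY_{u,j}(h(y))\,dy. \tag{5}$$
We prove below that, with probability at least $1-1/T$,
$$Y_{u,j}(h)\le\frac{4k}W+\frac Bh\qquad\text{for all }u,\ j\text{ and integers }1\le h\le W. \tag{6}$$

**Summing over the jumps.** Consider the potential
$$\Psi\triangleq\sum_j\int_0^{g_j}\frac{dy}{\max\{B,y\}}\ \ge0.$$
When (6) holds, the right side of (5) is at most $4kX/W$ plus $4B$ times the total decrease of $\Psi$.

Initially $\Psi\le W/B$. Since $\sum_j(w_j-g_j)\le k$, redistributing $x\le W/2$ increases $\Psi$ by at most
$$\frac{2x}W\sum_j\frac{w_j}{\max\{B,g_j\}}\le\frac{2x}W\Big(M+\frac kB\Big)=\frac{2xK}{WB}.$$
The total decrease of $\Psi$ is thus at most $W/B+2XK/(WB)$. With (4), this gives
$$|\mathcal E|+|\mathcal L|\le\Big(1+\frac{12K}W\Big)X+4W.$$

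When (6) fails, we still have $|\mathcal E|+|\mathcal L|\le T$. Lemma 2.1 and (3) now give
$$\mathcal R_T\le k+1+4W+\Big(1+\frac{12K}W\Big)\Big(W\ln M+\Big(1+\frac{4K}W\Big)\eta\Big).$$
The stated bound follows from $K/W\le1/4$ and $k+1\le W$.

**Proof of (6).** The sum $Y_{u,j}(h)$ ranges over a fixed set of fewer than $k$ rounds, and its terms lie in $[0,1/h]$. If $B=k$, then (6) always holds.

Otherwise $B\ge4\ln T$. By (1) and (2), each term has conditional mean at most $2/W$ given the past. Using $e^s\le1+2s$ on $[0,1]$, we get $\mathbb E[e^{hY_{u,j}(h)}]\le e^{4hk/W}$. By Markov's inequality, a given triple $(u,j,h)$ violates (6) with probability at most $e^{-B}\le T^{-4}$. There are at most $T^3$ triples, because $M\le W\le T$. ∎

Taking $W=28K/\varepsilon$ gives the following guarantee, which needs no knowledge of $\eta$.

**Corollary 3.1.** *For every $\varepsilon\in(0,1]$, $\mathtt{Escrow}$ achieves*
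$$\mathcal R_T\le(1+\varepsilon)\eta+O\!\left(\frac{(k+M\min\{k,\ln T\})\ln M}{\varepsilon}\right).$$

If a bound $\eta\le\eta_0$ is known, tuning $\varepsilon$ gives regret $\eta+O(\sqrt{\eta_0K\ln M}+K\ln M)$.

## 4 Paging with Rankings

A predictor with few order errors may be wrong in every round, since it may distort time monotonically. Answers from different predictors are then incomparable. We therefore divide the horizon into *runs*, each of which follows a single predictor.

**Theorem 4.1.** *For every integer $d\ge1$, there is an algorithm with*
$$\mathcal R_T\le6(d+1)\tilde\eta+kd\lceil T^{1/d}\rceil(1+6M\ln M).$$
*In particular, $d=\lceil\log_2T\rceil$ gives $\mathcal R_T=O((\tilde\eta+kM\ln M)\ln T)$.*

*Proof.* Put $G\triangleq\lceil T^{1/d}\rceil$ and $\theta\triangleq kdG$.

**A single run.** The run keeps a queue, initially empty, sorted by increasing $(a_t,t)$. Each round enters the queue after its query.

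Suppose that in round $u$ the queue contains a round $t$ with $A_t=u$. We then pop from the front until we have popped a round $s$ with $A_s\ge u$. If $s\ne t$, we record the pair $(t,s)$ as a *strike*.

A strike is an inversion, because $A_t<A_s$ and $a_t\ge a_s$. It therefore contains an order error. Different strikes are disjoint, since $s$ has left the queue and the page of $t$ has already returned. Hence the number of strikes is at most the number of order errors of the predictor during the run.

Let $b_t$ be the round in which $t$ is popped, or $\infty$ if it is not popped during the run. The run executes $\mathtt{Keep}(b)$, starting from $S=\emptyset$. This can be done online, because the member of $S$ that comes last in the queue has the largest $b_t$.

Every early error is the second member of a strike, and every late error is the first member of a strike. Apply Lemma 2.1 to the requests of the run. The run exceeds the misses of the offline optimum by at most $k$ plus twice its number of strikes.

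**Scheduling the runs.** A *block* is a set $\{iG^l+1,\dots,(i+1)G^l\}$ with $i\ge0$ and $0\le l\le d$. The *window* of a run is the longest block that starts at its first round. Each strike independently *aborts* the run, at the end of that round, with probability $1/\theta$. Otherwise the run ends with its window or with the input.

Let $N$ be the number of aborts. The expected number of strikes is $\theta\,\mathbb E[N]$. Between aborts, the window lengths do not decrease and each length occurs at most $G-1$ times. There are thus at most $dG(N+1)$ runs, and
$$\mathcal R_T\le\theta\,(1+3\,\mathbb E[N]). \tag{7}$$

**Choosing the predictors.** Maintain weights $w_j$, initially equal to $2$. For each run, draw $j$ with probability proportional to $\max\{0,w_j-1\}$. After an abort, subtract one from the weight of the predictor used, and rescale all weights to total $2M$. The normalizing constant of each draw is at least $M$.

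Let $*$ be a predictor with $\tilde\eta$ order errors, of which $\tilde\eta(I)$ lie in block $I$. Each rescaling raises $\ln w_*$ by at least $1/(2M)$.

A run with window $I$ can use $*$ only if $w_*>1$. It then uses $*$ and aborts with conditional probability at most $(w_*-1)\tilde\eta(I)/(M\theta)$. In that case, the subtraction lowers $\ln w_*$ by at most $1/(w_*-1)$.

Distinct runs have distinct windows, and each round lies in $d+1$ blocks. Since $w_*\le2M$, we obtain
$$\frac{\mathbb E[N]}{2M}\le\ln M+\frac{(d+1)\tilde\eta}{M\theta}.$$
Substituting into (7) proves the theorem. ∎

## 5 The bounds are nearly tight

Both lower bounds concatenate random *gadgets* on disjoint sets of pages, none of which is initially cached. Page names are fixed in advance, and the sequence is padded to length $T$ with fresh pages. The input distributions do not depend on the algorithm, so we may assume that it is deterministic. We write $c\triangleq k-1$ and take $n$ sufficiently large.

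**Theorem 5.1.** *Let $\varepsilon>0$, $\delta\triangleq\min\{1/2,10\varepsilon\}$ and $T\ge6kM/\delta^2$. If an algorithm satisfies $\mathcal R_T\le(1+\varepsilon)\eta+\Gamma$ on all inputs, then*
$$\Gamma\ge\max\Big\{\frac{c\ln M}{80\,\delta},\ \frac M{500\,\delta}\Big\}.$$
*The first bound holds even if all predictions are revealed.*

*Proof.* A gadget has a parameter $q\in\{1,c\}$ and a uniform sign $\beta$. It consists of three parts.

1. Request $x_1,\dots,x_q,\ y_1,\dots,y_c,\ z$.
2. If $\beta=1$, request $x_1,\dots,x_q,\ v_1,\dots,v_q,\ z',\ v_1,\dots,v_q$. Otherwise, request $3q+1$ fresh pages.
3. Request $y_1,\dots,y_c$.

Its length is at most $6k$. Suppose the algorithm holds $r$ of the pages $x_i$ just after serving $z$.

If $\beta=-1$, it gets at most $c-r$ hits, while the optimum gets $c$. If $\beta=1$, it gets at most $r+c$ hits, because every hit on a $v_i$ or a $y_i$ occupies a slot while $z'$ is served. The optimum then gets $q+c$. The gadget's regret is thus at least $|r-q\mathbf 1\{\beta=1\}|$.

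Choose $j^*$ uniformly at random. Independently in each gadget, predictor $j$ draws a guess $s_j\in\{\pm1\}$ and predicts the return times of the $x_i$ as if $\beta=s_j$. All other predictions are correct, and those made up to $z$ do not depend on $\beta$. The guess of $j^*$ is right with probability $1/2+\delta$, and the other guesses are uniform.

We show below that each of $N$ gadgets has expected regret at least $q(1/2-0.85\delta)$. Predictor $j^*$ makes $q(1/2-\delta)$ errors per gadget in expectation, and $\varepsilon(1/2-\delta)\le\delta/20$. It follows that
$$\Gamma\ge Nq\delta/10. \tag{8}$$
Let $\mathbb P_0$ denote the law under which all guesses are uniform.

**Dependence on the cache size.** Take $q=c$ and $N=\lceil\ln M/(8\delta^2)\rceil$, and reveal all guesses. Before gadget $i\le N$, let $\pi$ be the posterior of $j^*$. Given the new guesses, $\beta=1$ has probability $1/2+\delta\sum_j\pi_js_j$. These guesses are uniform and independent given the past, so the expected regret is at least $q(1/2-\delta\,\mathbb E\|\pi\|_2)$.

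Let $L_j$ be the likelihood ratio of the past under $j^*=j$ against $\mathbb P_0$. Then $\mathbb E_0[L_j^2]=(1+4\delta^2)^{i-1}\le\sqrt M$. Therefore
$$\mathbb E\|\pi\|_2=\frac{\mathbb E_0\|L\|_2}{M}\le M^{-1/4}<0.85.$$

**Dependence on the number of predictors.** Take $q=1$ and $N=\lceil M/(50\delta^2)\rceil$. The expected regret in gadget $i$ is at least $1/2-\delta p_i$, where $p_i$ is the probability of querying $j^*$ on its first request. We have $p_i\le1/M+\tau$. Here $\tau$ is the average over $j$ of the total variation distance between the laws of the past under $\mathbb P_0$ and under $j^*=j$.

If $\delta\le1/4$, each observed guess of $j$ contributes at most $3\delta^2$ to the relative entropy. Pinsker's inequality then gives $\tau\le\sqrt{3\delta^2(i-1)/(2M)}<0.18$.

If $\delta>1/4$, couple the two experiments until a guess of $j$ is first observed. This gives $\tau\le(i-1)/M\le0.32$.

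In both cases $p_i<0.85$. The two bounds now follow from (8). ∎

With $\delta=0$, the same construction has expected regret at least $Nq/2\ge\mathbb E[\eta]$. Hence no coefficient of $\eta$ below one is compatible with an additive term $o(T)$. Since $\tilde\eta\le\eta$, the same is true for $\tilde\eta$.

**Theorem 5.2.** *Let $T\ge480k^4M^2$. For every algorithm, there is an input with $\tilde\eta=0$ and $\mathcal R_T\ge(k-1)M/100$.*

*Proof.* Use $N=80k^3M^2$ gadgets, each with a uniformly random ranking of $x_1,\dots,x_{2c}$. Call the $c$ pages of lowest rank *early*. The gadget consists of four parts.

1. Request $x_1,\dots,x_{2c},\ z$.
2. Request the early pages in order of rank.
3. Request $v_1,\dots,v_c,\ z',\ v_1,\dots,v_c$.
4. Request the other $x_i$ in order of rank.

The optimum gets $2c$ hits, and any schedule gets at most $c$ hits in parts 3 and 4. The regret is therefore at least the number of early pages absent from the cache after $z$.

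**Predictions.** Claim B.1 provides a random increasing $3c$-tuple in $\{1,\dots,\Lambda\}$ whose subtuples of equal length have laws within total variation distance $\zeta$.

In gadget $i$, each predictor draws its own tuple and shifts it by $T+i\Lambda$. It assigns these values to the first requests of the pages $x_l$ and $v_l$, in their order of return. All other requests never recur and are predicted exactly. We use only page names above $(N+1)\Lambda$, so these predictions contain no inversion.

Choose $j^*$ uniformly. Independently declare each gadget an *attack* with probability $\rho=1/(800k^3M)$. In an attack, all predictors other than $j^*$ use a common false ranking, which is uniform and independent of the true one. Predictor $j^*$ is unaffected, so $\tilde\eta=0$.

Below, “queries” means the queries on $x_1,\dots,x_{2c}$ in part 1. For a fixed assignment of these pages to predictors, the law of the answers depends on the ranking only through its order on each predictor's pages, up to error $2c\zeta$. There are finitely many assignments, rankings and gadgets. The accumulated error is therefore at most $\zeta$ times a function of $k$ and $M$, even for adaptive queries. We choose $\zeta$ last and omit this error.

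**Changing predictors is costly.** Call a gadget *mixed* if its queries go to more than one predictor. Condition on the past, and suppose that the gadget is not an attack.

Whether the first change of predictor occurs at $x_l$ is independent of the rank of $x_l$ and the set of ranks of $x_1,\dots,x_{l-1}$, taken jointly. Given such a change, ranks $c$ and $c+1$ belong to $x_l$ and an earlier page with probability
$$\frac{l-1}{\binom{2c}2}\ge\frac1{2c^2}.$$

Exchanging these two ranks preserves the order on each predictor's pages, and hence the law of the cache after $z$. It changes the early set, and a cache containing $z$ cannot contain both early sets. The expected regret is thus at least $\Pr(\text{mixed})/(4c^2)$.

The probability of mixing is the same in an attack, because the answers before the first change have the same law. We may assume that the total expected regret is at most $kM$, as otherwise we are done. The expected number of mixed attacks is then at most
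$$\frac\rho{1-\rho}\cdot4c^2\cdot kM\le0.01.$$

**Many attacks avoid $j^*$.** Consider the experiment in which $j^*$ also uses the false rankings. Its transcript is independent of $j^*$. It can be coupled with the real experiment until $j^*$ is first queried in an attack.

Suppose the first query of gadget $i$ goes to $j^*$. Then either an earlier attack was mixed, or, in the modified experiment, $j^*$ is the first predictor queried in gadget $i$ or in an earlier attack. Since $\rho N=M/10$, this has probability at most
$$0.01+\frac{\rho N+1}M\le0.61.$$

The first query of a gadget is independent of whether it is an attack. Hence the expected number of attacks with no query to $j^*$ is at least $0.39\rho N-0.01\ge0.03M$.

In such an attack, the cache after $z$ is independent of the true ranking, so the expected regret is at least $c/2$. The total is at least $0.015cM$, which leaves room for the omitted error. ∎

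## 6 Conclusion

For sufficiently long sequences, the optimal regret of paging with bandit access to predictors is $\eta+\tilde\Theta(k+M+\sqrt{\eta(k+M)})$ in the sense of the trade-off between Corollary 3.1 and Theorem 5.1. When only order errors are counted, it is $\tilde\Theta(\tilde\eta+kM)$. The $T^{2/3}$ term is unnecessary in both cases.

The first trade-off is tight up to constants when $M\ln T=O(k)$. Outside this range, and for order errors, our bounds differ by a factor of at most $O(\ln T\ln M)$. It remains open whether the factor $\ln T$ can be removed.

## Appendix

### A Belady's rule on intervals

The first part of the next claim is classical [4, 10]. The second is the observation used in [14] to reconstruct optimal decisions from past requests.

**Claim A.1.** *$\mathtt{Keep}(b)$ completes a largest $b$-feasible set. Whether it completes $t$ depends only on the end times that are at most $b_t$.*

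*Proof.* The completed set is feasible, since $|S|\le k-1$ after step 2.

Let $P$ be a largest feasible set that contains a dropped round. Let $t$ be its first dropped member, dropped in round $u$. The $k$ rounds then in $S$ all span $u$, so one of them, $s$, is not in $P$. Also $b_s\le b_t$.

Replace $t$ by $s$. The load does not increase in round $u$ or later. In any earlier round, every member of the new set spanning that round was in $S$ after step 2, so the load is at most $k-1$. The new set is thus feasible and avoids all drops up to round $u$. Repeating the exchange yields a largest feasible set that consists of completed rounds.

For the second part, call $s$ *short* if $b_s\le b_t$. A short round is dropped exactly when $S$ contains $k$ short rounds. The other end times therefore do not affect the short rounds. ∎

### B Tuples that hide ranks

Distributions of this kind were studied by Gravin, Sun and Tang [12]. We need only their existence.

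**Claim B.1.** *For all $m$ and $\zeta>0$, there are an integer $\Lambda$ and a random increasing $m$-tuple $V$ in $\{1,\dots,\Lambda\}$ such that $V_I$ and $V_J$ are within total variation distance $\zeta$ whenever $|I|=|J|$.*

*Proof.* Suppose that no such distribution exists for a given $\Lambda$. By the minimax theorem, there are $[0,1]$-valued functions $F_{I,J}$ such that every increasing tuple $V$ satisfies
$$\sum_{|I|=|J|}\big(F_{I,J}(V_I)-F_{I,J}(V_J)\big)>\zeta.$$
Color tuples by the values of these functions, rounded down to multiples of $\zeta4^{-m}$. For large $\Lambda$, Ramsey's theorem gives an $m$-tuple in which subtuples of equal length have the same color. For this tuple the sum is at most $\zeta$, a contradiction. ∎

## References

[1] C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. *ALT*, 2006.

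[2] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Mixing predictions for online metric algorithms. *ICML*, 2023.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[4] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 1966.

[5] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[6] M. G. Coșa and M. Eliáš. Learning-augmented algorithms for MTS with bandit access to multiple predictors. *ICML*, 2025.

[7] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[8] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. *NeurIPS*, 2024.

[9] Y. Emek, S. Kutten, and Y. Shi. Online paging with a vanishing regret. *ITCS*, 2021. arXiv:2011.09439.

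[10] U. Faigle and W. M. Nawijn. Note on scheduling intervals on-line. *Discrete Applied Mathematics*, 1995.

[11] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

[12] N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023.

[13] D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022.

[14] A. Jain and C. Lin. Back to the future: Leveraging Belady's algorithm for improved cache replacement. *ISCA*, 2016.

[15] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

[16] D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. *SODA*, 2020.

[17] D. Skachkov, D. Ponomaryov, Y. Dorn, and A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

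[18] A. Wei. Better and simpler learning-augmented online caching. *APPROX*, 2020.

[19] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.
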